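# Uniform Convergence of Interpolators for Arbitrary Designs: Weighted Gaussian Width, Non-Convex Classes and Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, Koehler et al. (2021) bound the risk of every interpolator in a compact class by the squared Gaussian width over $n$, with leading constant one. We obtain the same constant for every compact class and every distribution whose non-Gaussian part has dimension $O(n)$ and uniformly integrable squared marginals. We assume no independence of coordinates, no concentration and no label model. The width must be computed under the least favorable bounded reweighting of the data. We show that this weighted width is attained, that the order $O(n)$ cannot be raised, and that the weights can be dropped exactly when quadratic forms concentrate. The argument also gives a constant-one bound for ReLU networks of any fixed depth and unrestricted width. Our error terms vanish uniformly, but without an explicit rate.

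## 1 Introduction

A predictor that fits noisy labels exactly can still have nearly optimal risk (Bartlett et al., 2020). A generalization bound can explain this only if its leading constant is exactly one. Classical optimistic rates (Srebro et al., 2010) and small-ball bounds (Mendelson, 2014) hold very generally, but lose constant or logarithmic factors.

Following a conjecture of Zhou et al. (2020), Koehler et al. (2021) proved a constant-one bound for arbitrary compact classes of linear predictors on Gaussian data. Later work allowed nonzero training error, other losses and multi-index labels (Zhou et al., 2021, 2022, 2023). All of these proofs apply Gordon's inequality to a Gaussian design. This restriction matters: Zhou et al. (2023) exhibit a non-Gaussian design on which the Gaussian formula fails.

Here we identify the formula that replaces it. Theorem 1 (Section 3) bounds the risk by a *weighted Gaussian width*, again with constant one and for arbitrary compact classes. It covers Gaussian designs in any dimension, and essentially all designs in dimension $O(n)$, including heavy-tailed ones with dependent coordinates. Theorem 2 gives a matching lower bound, and Section 4 deduces a necessary and sufficient condition for the original formula to hold.

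Koehler et al. also ask whether their approach can reach deep networks. Sections 5 and 6 extend our bound to Lipschitz functions of several linear features, and then to norm balls of deep ReLU networks.

## 2 Problem Formulation

**Notation.** $P_n$ is the average over $n$ i.i.d. samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. The losses of a predictor are $L(f)=\mathbb E(y-f(x))^2$ and $\hat L(f)=P_n(y-f(x))^2$, and we identify $w$ with $x\mapsto\langle w,x\rangle$. The letters $H,\gamma$ denote standard Gaussian vectors or matrices. The Gaussian width is $W(S)=\mathbb E\sup_{s\in S}\langle H,s\rangle$, which is at most its version with absolute values.

Let $\Sigma=\mathbb Exx^T$, and call $x$ isotropic if $\Sigma=I$. A splitting $\Sigma=\Sigma_1\oplus\Sigma_2$ is a sum of positive semidefinite matrices with orthogonal spans, and $\Pi_1,\Pi_2$ are the projections onto these spans.

**Data model.** Fix a function $\tau$ with $\tau(s)\to0$ as $s\to\infty$. A random vector is *$\tau$-regular* if each linear function $f$ of it with $\mathbb Ef^2=1$ satisfies
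$$\mathbb E\big[f^2\mathbf 1\{|f|>s\}\big]\le\tau(s)\qquad\text{for all }s.$$
Equivalence of the $L^{2+a}$ and $L^2$ norms of linear functions, for any $a>0$, is enough. Let $w^*$ be a best linear predictor and $\xi=y-\langle w^*,x\rangle$.

**Assumption 1.** We have $x=x'+x''$, where:

- $x'$ takes values in a subspace of dimension at most $\kappa n$;
- $(x',\xi)$ is $\tau$-regular;
- $x''$ is a centered Gaussian vector independent of $(x',\xi)$.

The case $x'=0$ contains the model of Koehler et al. The case $x''=0$ allows any regular law of $(x,y)$ with $d\le\kappa n$. The constant $\kappa$ can be arbitrarily large.

## 3 Generic Guarantee for Arbitrary Designs

The complexity of a class depends on which samples carry the residuals. The next definition takes the worst case.

**Definition 1.** A *weight* is a function $\rho\ge0$ of $(x',\xi)$ with $\mathbb E\rho=1$. Put $\Sigma_\rho=\mathbb E[\rho\,xx^T]$. The *weighted Gaussian width* of $\mathcal K$ is
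$$W_M(\mathcal K)=\sup_{\rho\le M}W(\Sigma_\rho^{1/2}\mathcal K).$$

Section 7 outlines the proof of the following theorem, and the appendices contain complete proofs of all results.

**Theorem 1 (Main generalization bound).** *For all $\kappa,\tau$ and $\epsilon,\delta>0$ there are $M,n_0$ with the following property. Let $n\ge n_0$ and let Assumption 1 hold. Take any compact $\mathcal K\subset\mathbb R^d$ and any splitting $\Sigma=\Sigma_1\oplus\Sigma_2$, and set $\beta=\epsilon+\sqrt{M\operatorname{rank}(\Sigma_1)/n}$. With probability at least $1-\delta$, all $w\in\mathcal K$ satisfy*
$$(1-\beta)\sqrt{L(w)}\le\sqrt{\hat L(w)}+\frac{W_M(\Pi_2\mathcal K)}{\sqrt n}.$$
*In particular, if $\beta<1$,*
$$\sup_{w\in\mathcal K,\ \hat L(w)=0}L(w)\le\frac{W_M(\Pi_2\mathcal K)^2}{(1-\beta)^2\,n}.$$

When $x'=0$, every weight gives $\Sigma_\rho=\Sigma$. For $\operatorname{rank}(\Sigma_1)=o(n)$ we then recover the bound $(1+o(1))W(\Sigma_2^{1/2}\mathcal K)^2/n$, which is the leading term in Theorem 1 of Koehler et al. In that special case their theorem also gives an explicit rate, which ours does not.

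In dimension $O(n)$, the weighted width is the correct complexity for each individual design and class.

**Theorem 2 (Matching lower bound).** *For all $\kappa,\tau,M,\epsilon$ there are $\lambda,n_0$ with the following property. Let $n\ge n_0$, let $x=x'$ be isotropic and $\tau$-regular with $d\le\kappa n$, and let $\mathcal K$ be a compact subset of the unit ball. There is a label $y$, uncorrelated with $x$, with $\mathbb Ey^2=\lambda^2$ and $y^2\le2M\lambda^2$, for which*
$$\mathbb E\sup_{w\in\mathcal K}\Big(\sqrt{L(w)}-\sqrt{\hat L(w)}\Big)\ge\frac{W_M(\mathcal K)}{\sqrt n}-\epsilon .$$

Here $W_M$ does not depend on the label, because $\rho$ and $\mathbb E[\rho\mid x]$ give the same $\Sigma_\rho$.

Neither regularity nor the dimension bound can be removed from Assumption 1. For regularity, let $x$ be uniform on $\{\sqrt n\,e_j\}_{j\le n}$, let $y=0$, and let $\mathcal K=\{e_j\}_{j\le n}$. Any unobserved coordinate gives an interpolator of risk one, while $W_M(\mathcal K)^2\le2M\log n$. For the dimension, the order $O(n)$ is exact.

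**Proposition 1.** *Whenever $d/n\to\infty$, there are laws of $(x,y)$, regular with a common $\tau$, and finite classes $\mathcal K$ with three properties: $\mathcal K$ always contains an interpolator, $L\to1$ uniformly on $\mathcal K$, and $W_M(\mathcal K)=o(\sqrt n)$ for each fixed $M$.*

## 4 Application: The Unweighted Gaussian Width

We can now say exactly which designs obey the Gaussian formula. For isotropic $x$, define
$$\Delta_n=\frac1n\sup_{\|A\|_{op}\le1}\mathbb E\,|x^TAx-\operatorname{Tr}A|.$$

**Corollary 1.** *Consider a sequence of isotropic $\tau$-regular designs with $d=O(n)$. The following are equivalent.*

1. *$\Delta_n\to0$.*
2. *Take any $\epsilon>0$, any compact classes $\mathcal K$, and any labels for which $(x,y)$ is regular with a common tail function. With probability tending to one,*
$$(1-\epsilon)\sqrt{L(w)}\le\sqrt{\hat L(w)}+W(\mathcal K)/\sqrt n\qquad\text{for all }w\in\mathcal K .$$

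Condition 1 is the weak concentration of quadratic forms familiar from the Marchenko–Pastur theorem (Yaskov, 2016). It therefore controls non-convex classes as well as the spectrum.

**Relationship to universality results.** Oymak and Tropp (2018) treat arbitrary sets, and Han and Shen (2023) treat delocalized min-max problems, both for independent entries. Montanari and Saeed (2022) allow dependent sub-Gaussian coordinates, but assume that $\langle w,x\rangle$ is asymptotically normal for every $w$ in the class. Dandi et al. (2023) make the analogous assumption for mixtures. We assume no normality: the form of it that we need follows from regularity alone.

**Relationship to analyses of particular interpolators.** Kur and Bizeul (2026) and Barzilai and Shamir (2026) study minimum-norm interpolation with non-Gaussian data. Their subject is the minimum-norm estimator, whereas Theorem 1 is uniform over an arbitrary class. Proposition 1 shows that such uniformity needs further assumptions when the non-Gaussian dimension is much larger than $n$.

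## 5 General Multi-Index Predictors

Now let $\mathcal K$ consist of $k\times d$ matrices. A weight becomes a positive semidefinite $k\times k$ matrix $\rho(x,y)$ with $\mathbb E\operatorname{Tr}\rho=1$. Let $G_\rho$ be the centered Gaussian process with
$$\mathbb E\,G_\rho(V)G_\rho(V')=\mathbb E[(Vx)^T\rho\,(V'x)],$$
and set $W_M(\mathcal K)=\sup_{\operatorname{Tr}\rho\le M}\mathbb E\sup_{V\in\mathcal K}G_\rho(V)$. For $k=1$ this is Definition 1 with $x''=0$.

**Theorem 3.** *For all $k,\kappa,\tau,\epsilon,\delta$ there are $M,n_0$ with the following property. Let $n\ge n_0$, and let $(x,y)$ be $\tau$-regular with $d\le\kappa n$ and $\mathbb Ey^2\le1$. Let $\mathcal K$ be compact, with $\mathbb E\|Vx\|^2\le1$ on $\mathcal K$. With probability at least $1-\delta$,*
$$\sqrt{L(f)}\le\sqrt{\hat L(f)}+\frac{W_M(\mathcal K)}{\sqrt n}+\epsilon$$
*for all $f(x)=h(Vx)$, where $V\in\mathcal K$ and $h:\mathbb R^k\to\mathbb R$ is 1-Lipschitz with $h(0)=0$.*

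## 6 Application: Norm Balls of Deep ReLU Networks

Let $f(x)=V_D\,\sigma(V_{D-1}\cdots\sigma(V_1x))$, where $\sigma$ is the ReLU. Put
$$B(f)=\|V_1\|_F\prod_{l\ge2}\|V_l\|_{op},\qquad\psi_M=\sup_{\rho\le M}\mathbb E[\rho\|x\|^2],$$
with the supremum over scalar weights. If $\|x\|^2/\operatorname{Tr}\Sigma\to1$ in probability, then $\psi_M=(1+o(1))\operatorname{Tr}\Sigma$.

**Corollary 2.** *For all $\kappa,\tau,\epsilon,\delta$ there are $M,n_0$ with the following property. Let $n\ge n_0$, and let $(x,y)$ be $\tau$-regular with $d/n$, $\|\Sigma\|_{op}$ and $\mathbb Ey^2$ at most $\kappa$. With probability at least $1-\delta$, all networks with $2\le D\le\kappa$ and $\max_l\|V_l\|_F\le\kappa$, of any widths, satisfy*
$$\sqrt{L(f)}\le\sqrt{\hat L(f)}+B(f)\sqrt{\psi_M/n}+\epsilon .$$

The constant one is optimal at every depth. Take $x\sim N(0,I_d)$ and $y=1$, and let $\hat w$ be the minimum-norm linear interpolator, so that $\|\hat w\|^2\approx n/(d-n)$. The width-one network $\sigma(\langle\hat w,x\rangle)$ interpolates, and both $\sqrt{L(f)}$ and $B(f)\sqrt{d/n}$ approach one as $d/n$ grows.

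**Relationship to previous works.** Norm-based bounds for deep networks (Bartlett et al., 2017; Golowich et al., 2018) have explicit rates and need fewer assumptions, but carry constant, depth or logarithmic factors. Zhou et al. (2023) obtain a sharp bound for two-layer networks with tied first-layer weights on Gaussian inputs.

## 7 Proof Sketches

**Reduction to a Gaussian mixture.** Most projections of a high-dimensional vector are close to Gaussian mixtures (Sudakov, 1978; Diaconis and Freedman, 1984). An arbitrary class may consist entirely of exceptional directions. We show that it still splits into $e^{o(n)}$ pieces, on each of which the predictions behave like a common non-Gaussian term plus a conditionally Gaussian process.

We first cut the sample space into boundedly many cells on which quadratic forms concentrate, by a refinement argument in the style of Frieze and Kannan (1999). On a cell with second moment $\Sigma_j$, consider the Stein discrepancy $\mathbb E[(x-i\Sigma_jv)e^{i\langle v,x\rangle}]$. The key step is that this vector can be estimated from a very noisy copy of $v$. The copy carries little information, so the set of discrepancies has small Gaussian width. The smoothing was suggested by Latała's (2006) entropy bounds, and the role of a small width of gradients by Eldan (2018). Lindeberg's method, used as in Montanari and Saeed (2022), then replaces the data on each piece.

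**Comparison for the mixture.** Gordon-type inequalities are known for several covariances (Akhtiamov et al., 2024) and, asymptotically, for matrix variables (arXiv:2612.20278). We need both features, with the Gram matrix of the dual variable left free, so we give a direct proof. It uses identities of Ghirlanda–Guerra (1998) type, the symmetry of overlap matrices first proved for spin glasses by Panchenko (2018), and Mourrat's (2021) idea of obtaining concentration at a contact point.

## 8 Discussion

In dimension $O(n)$, uniform integrability is enough for the leading constant to be one, and the distribution enters only through the matrices $\Sigma_\rho$. Our proof gives very large values of $M$ and $n_0$, and useful finite-sample rates remain open. It would also be interesting to know how far stronger moment assumptions extend the range of dimensions, and whether the Frobenius bounds on the upper layers can be removed from Corollary 2.

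## References

- Akhtiamov, Bosch, Ghane, Varma, Hassibi (2024). A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.
- Bartlett, Foster, Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. NeurIPS.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. PNAS.
- Barzilai, Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal.
- Dandi, Stephan, Krzakala, Loureiro, Zdeborová (2023). Universality laws for Gaussian mixtures in generalized linear models. NeurIPS.
- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. Ann. Statist.
- Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA.
- Frieze, Kannan (1999). Quick approximation to matrices and applications. Combinatorica.
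- Ghirlanda, Guerra (1998). General properties of overlap probability distributions in disordered spin systems. J. Phys. A.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. COLT.
- Han, Shen (2023). Universality of regularized regression estimators in high dimensions. Ann. Statist.
- Koehler, Zhou, Sutherland, Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. NeurIPS.
- Kur, Bizeul (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
- Latała (2006). Estimates of moments and tails of Gaussian chaoses. Ann. Probab.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.*
- Mendelson (2014). Learning without concentration. COLT.
- Montanari, Saeed (2022). Universality of empirical risk minimization. COLT.
- Mourrat (2021). Nonconvex interactions in mean-field spin glass models. Probab. Math. Phys.
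- Oymak, Tropp (2018). Universality laws for randomized dimension reduction, with applications. Inf. Inference.
- Panchenko (2018). Free energy in the mixed p-spin models with vector spins. Ann. Probab.
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. AISTATS.
- Srebro, Sridharan, Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- Sudakov (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. Soviet Math. Dokl.
- Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes.*
- Yaskov (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. Electron. Commun. Probab.
- Zhou, Sutherland, Srebro (2020). On uniform convergence and low-norm interpolation learning. NeurIPS.
- Zhou, Koehler, Sutherland, Srebro (2021). Optimistic rates. arXiv:2112.04470.
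- Zhou, Koehler, Sur, Sutherland, Srebro (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS.
- Zhou, Dai, Koehler, Srebro (2023). Uniform convergence with square-root Lipschitz loss. NeurIPS.
- A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures (2026). arXiv:2612.20278.

# Appendices

Appendix A collects standard tools. Appendix B replaces the design by a Gaussian mixture, and Appendix C proves the comparison inequality for mixtures. Appendix D derives the upper bounds and Appendix E the lower bounds.

## A Preliminaries

Constants and $o(\cdot)$ terms depend only on parameters already fixed, and never on the distribution, the class or the ambient dimension. Besides Gaussian concentration, the Gaussian Poincaré inequality and McDiarmid's inequality, we use five facts.

- **Chevet's inequality** (Ledoux and Talagrand, 1991). If $H$ has $n$ rows, then $\mathbb E\sup_{v\in S}\|Hv\|\le W(S)+\sqrt n\sup_{v\in S}\|v\|$.
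- **Dual Sudakov inequality** (same source). For a seminorm $N$, the Euclidean unit ball is covered by at most $\exp(C_0(\mathbb EN(H))^2/r^2)$ sets of $N$-diameter at most $r$.
- **Majorizing measures** (Talagrand, 2014). A bounded set $S$ has subsets $T_l$ with $|T_l|\le2^{2^l}$ and $\sum_{l\ge0}2^{l/2}\operatorname{dist}(v,T_l)\le C_0W(S)$ for all $v\in S$.
- **Brascamp–Lieb inequality** (1976). If $X$ has a log-concave density with respect to the standard Gaussian, then $\operatorname{Var}\langle X,b\rangle\le\|b\|^2$.
- **Information bounds.** If $\|\psi\|\le r$, then $\mathbb E\langle H,\psi\rangle\le r\sqrt{2I(H;\psi)}$ (Russo and Zou, 2016). If $\gamma$ is independent of $v$, then $I(v;v+t\gamma)\le\mathbb E\|v\|^2/(2t^2)$.

**The whitened setting.** Fix $k,C,R,\tau$. Let $x=(x',x'')$, where $x'$ is isotropic and $\tau$-regular of dimension at most $Cn$. Let $o$ be a label with at most $C$ values, and let $x''$ be standard Gaussian and independent of $(x',o)$. Weights are functions of $(x',o)$. Write $\mathcal A=\{\|x'\|^2\le Rn\}$, so that $\mathbb P(\mathcal A^c)\le C/R$.

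The variables $\|Vx\|^2$ with $\|V\|_F\le1$ are uniformly integrable, whatever the number of rows, since they are dominated by convex combinations of squared unit marginals.

Symmetrization and contraction give $\mathbb E\sup_{\|v\|\le1}P_n|\langle v,x'\rangle|\le1+2\sqrt C$. Also $\|Vx'\|=\sqrt{\pi/2}\,\mathbb E_\gamma|\langle V^T\gamma,x'\rangle|$. By Markov's inequality, with probability at least $1-\delta$,
$$P_n\|Vx'\|\le C_\delta\|V\|_F\quad\text{for all matrices }V,\tag{1}$$
where $C_\delta$ depends only on $C$ and $\delta$.

## B Replacing the Design by a Gaussian Mixture

We work in the whitened setting.

### B.1 Partitioning the sample space

**Lemma 1.** *For every $\eta>0$, the range of $(x',o)$ has a partition into at most $J=J(\eta,C,\tau)$ cells $\Omega_j$, which determines $o$ and $\mathbf 1_{\mathcal A}$ and has the following property. Let $\Sigma_j'=\mathbb E[x'x'^T\mid\Omega_j]$, and let $j$ denote the cell of the sample. For every complex function $h(x',o)$ with $|h|\le1$,*
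$$\big\|\mathbb E[h\,(x'x'^T-\Sigma'_j)]\big\|_F\le4\eta\sqrt n .$$

*Proof.* Let $\mathcal F_0$ be generated by $o$ and $\mathcal A$. At step $l$, look for an event $E$ such that
$$h_l=\mathbf 1_E-\mathbb P(E\mid\mathcal F_{l-1}),\qquad B_l=\mathbb E[h_l\,x'x'^T]$$
satisfy $\|B_l\|_F>\eta\sqrt n$. If there is one, adjoin it to obtain $\mathcal F_l$.

Suppose that $m$ steps succeed. The $h_l$ are orthogonal and bounded by one. For a unit vector $v$, split $\langle v,x'\rangle^2$ according to whether $|\langle v,x'\rangle|\le s$. The bounded part has $L^2$ norm at most $s$, so Bessel's inequality gives
$$\sum_{l\le m}|v^TB_lv|\le s\sqrt m+m\tau(s).$$
Apply this with $v=x'/\|x'\|$:
$$m\eta^2n<\sum_l\|B_l\|_F^2=\mathbb E\sum_lh_l\,x'^TB_lx'\le Cn\big(s\sqrt m+m\tau(s)\big).$$
Choosing $s$ with $C\tau(s)\le\eta^2/2$ bounds $m$.

When the process stops, the claim holds with constant $\eta$ for indicators, and hence for $[0,1]$-valued functions. A complex $h$ is a combination of four of these. ∎

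Fix $\epsilon>0$. Call a cell *good* if it lies in $\mathcal A$ and has probability at least $\epsilon/J$, and *bad* otherwise. The good cells cover all of $\mathcal A$ except probability $\epsilon$. From now on $j$ ranges over good cells. Put $\Sigma_j=\mathbb E[xx^T\mid\Omega_j]=\Sigma_j'\oplus I$. Then
$$\sum_j\mathbb P(\Omega_j)\Sigma_j\preceq I,\qquad\|\Sigma_j\|_{op}\le J/\epsilon .\tag{2}$$

### B.2 Stein discrepancies have small width

Fix $\Lambda\ge1$ and define
$$\varphi_j(v)=\mathbb E[\mathbf 1_{\Omega_j}e^{i\langle v,x\rangle}],\qquad D_j(v)=\mathbb E[\mathbf 1_{\Omega_j}(x-i\Sigma_jv)e^{i\langle v,x\rangle}],$$
$$N(b)=\sup_{\|v\|\le\Lambda}\sum_j|\langle b,D_j(v)\rangle| .$$
The seminorm $N$ measures the failure of normality. Indeed $\nabla\varphi_j(v)+\varphi_j(v)\Sigma_jv=iD_j(v)$. Differentiating $\varphi_j(a+sb)e^{-(1-s^2)b^T\Sigma_jb/2}$ over $s\in[0,1]$ shows that, for $\|a\|+\|b\|\le\Lambda$,
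$$\sum_j\big|\varphi_j(a+b)-\varphi_j(a)e^{-b^T\Sigma_jb/2}\big|\le N(b)+\max_j|a^T\Sigma_jb| .\tag{3}$$

**Lemma 2.** *Given $\zeta>0$, if $\eta$ is small enough in terms of $\zeta,\Lambda,C,R$, and $n$ is large, then $\mathbb EN(H)\le\zeta\sqrt n$.*

*Proof.* The $x''$ coordinates of $D_j$ vanish, and $v''$ only multiplies the others by $e^{-\|v''\|^2/2}$. So we may assume $x=x'$.

For $s_j\in\{\pm1,\pm i\}$ put $D_s=\sum_js_jD_j$, and set $s_j=0$ on bad cells. Then
$$N(b)\le\sqrt2\max_{s,\,\|v\|\le\Lambda}\langle b,\operatorname{Re}D_s(v)\rangle .$$
Bessel's inequality and (2) give $\|D_s(v)\|\le1+\Lambda$ for $\|v\|\le\Lambda$.

Let $u>0$ be small and $t=\Lambda/(u\sqrt n)$. We estimate $D_s(v)$ from $c=v+t\gamma$ by
$$\tilde D_s(c)=\mathbb E\big[h\,(x-i\Sigma_jc)\big],\qquad h=s_j\,e^{t^2\|x\|^2/2+i\langle c,x\rangle},$$
where the expectation is over the sample only. On good cells $|h|\le h_0:=\exp(R\Lambda^2/2u^2)$, which does not depend on $\eta$ or $n$.

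*Bias.* Integrating over $\gamma$ gives
$$\mathbb E_\gamma\tilde D_s(c)=D_s(v)+t^2\,\mathbb E[s_j\Sigma_jx\,e^{i\langle v,x\rangle}].$$
By (2) and Bessel's inequality on each cell, the last term has norm $O(1/n)$.

*Variance.* The Jacobian of $\tilde D_s$ is
$$i\,\mathbb E[h(xx^T-\Sigma_j)]+\sum_j(\Sigma_jc)\,\mathbb E[\mathbf 1_{\Omega_j}h\,x]^T .$$
By Lemma 1 its Frobenius norm is at most $4h_0\eta\sqrt n+O(\|c\|)$. Since $\mathbb E\|c\|^2=O(1)$, the Poincaré inequality bounds the total variance by $32h_0^2\eta^2\Lambda^2/u^2+o(1)$.

Thus for small $\eta$ and large $n$, we have $\mathbb E_\gamma\|\tilde D_s(c)-D_s(v)\|^2\le u^2$ for all $s$ and all $\|v\|\le\Lambda$.

Now let $(s,v)$ be a measurable maximizer for $b=H$, and take $\gamma$ independent of $H$. Let $\psi$ be the projection of $\operatorname{Re}\tilde D_s(c)$ onto the ball of radius $1+\Lambda$. It is a function of $(s,c)$, so $I(H;\psi)\le J\log4+u^2n/2$. Hence
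$$\mathbb E\langle H,\operatorname{Re}D_s(v)\rangle\le\mathbb E\langle H,\psi\rangle+u\sqrt{Cn}\le(1+\Lambda)\sqrt{u^2n+O(1)}+u\sqrt{Cn}.$$
Choose $u$ small. ∎

### B.3 Partitioning the class

The next lemma is a standard pinning argument. It controls the last term of (3).

**Lemma 3.** *Let $r>0$, and let $T$ be a subset of the Frobenius unit ball of $k$-row matrices with $|T|\le e^{Cn}$. Then $T$ splits into $O(n)$ pieces, each with a center $\bar V\in\operatorname{conv}T$, such that $\|(V-\bar V)\Sigma_j\bar V^T\|_{op}\le r$ for all $j$ and all $V$ in the piece.*

*Proof.* Start with $U=T$, and let $\bar V$ be the mean of $U$. If half of $U$ satisfies the bounds, those elements form a piece.

Otherwise some entry of some $(V-\bar V)\Sigma_j\bar V^T$, with a suitable sign, exceeds $r/k$ on a subset $U_1$ of proportion at least $1/(4Jk^2)$. This entry is a linear functional of $V-\bar V$ with bounded norm and mean zero. Hence, for a constant $c>0$, both $U_1$ and $U\setminus U_1$ have proportion at least $c$, and the mean of $U_1$ is at distance at least $c$ from $\bar V$. The mean of one of the two parts therefore has squared norm at least $\|\bar V\|_F^2+c^3$. Replace $U$ by that part and repeat.

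This stops within $c^{-3}$ steps, with a piece containing a constant proportion of $T$. Remove the piece and start again. After $O(n)$ rounds nothing is left. ∎

Given a center $\bar V$, define the *surrogate* prediction on $\Omega_j$ by
$$\tilde z(V)=\bar Vx+(V-\bar V)\Sigma_j^{1/2}\gamma,$$
with a fresh $\gamma$ for each sample.

**Proposition 2 (Gaussian replacement).** *For all $\epsilon,\zeta>0$, one can choose $\eta$ so that the following holds for large $n$. Every $T$ as in Lemma 3 splits into at most $e^{\zeta n}$ pieces, with centers in $\operatorname{conv}T$. On each piece, $(V-\bar V)\Sigma_j(V-\bar V)^T$ varies by at most $1/n$ in operator norm. Moreover, let $\ell(z,o)$ be bounded by $C$ and $C$-Lipschitz in $z$, and set it to zero on bad cells. Then on each piece,*
$$\max_V|\mathbb E\ell(Vx)-\mathbb E\ell(\tilde z(V))|\le\epsilon,\qquad\Big|\mathbb E\min_VP_n\ell(Vx)-\mathbb E\min_VP_n\ell(\tilde z(V))\Big|\le\epsilon .$$

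*Proof.* For $\alpha=4C/\epsilon$, the soft minimum $-(\alpha n)^{-1}\log\sum_Ve^{-\alpha nP_n\ell}$ is within $\epsilon/4$ of the minimum. Replace the samples by their surrogates one at a time. Each step changes the expected soft minimum by $(\alpha n)^{-1}$ times the change in $\mathbb E\log\int e^{-\alpha\ell}d\mu$. Here $\mu$ is a probability measure on the piece that is independent of the sample being replaced.

Approximate the logarithm on $[e^{-\alpha C},e^{\alpha C}]$ by a polynomial, of degree $m$ say. For both claims it then suffices to compare, to a fixed accuracy,
$$\mathbb E[f(V_1x,\dots,V_mx,o)\mathbf 1_{\rm good}]$$
with its surrogate version. Here $V_1,\dots,V_m$ are arbitrary elements of the piece, and $f$ has bounded supremum and Lipschitz norms.

By (2), true and surrogate predictions have second moments at most $5$. Fejér approximation on a large cube therefore reduces the task to trigonometric polynomials, with bounded coefficients and frequencies $\lambda_1,\dots,\lambda_m$ of norm at most $\Lambda_0$. None of the constants so far depends on $\eta$ or $J$.

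Set $\Lambda=3m\Lambda_0$. The error for one frequency is bounded by (3) with
$$a=\bar V^T\sum_l\lambda_l,\qquad b=\sum_l(V_l-\bar V)^T\lambda_l .$$
Extend $N$ to matrices by summing over rows. It is then enough that, for a small constant $r$ independent of $\eta$ and $J$, each piece satisfies
$$N(V-\bar V)\le r,\qquad\max_j\|(V-\bar V)\Sigma_j\bar V^T\|_{op}\le r .$$

Choose $\eta$ by Lemma 2, so small that the dual Sudakov inequality splits $T$ into $e^{\zeta n/2}$ sets of $N$-diameter at most $r$. Apply Lemma 3 to each set. The centers lie in its convex hull, so both requirements hold. Finally subdivide, keeping the centers, according to the values of $(V-\bar V)\Sigma_j(V-\bar V)^T$. This multiplies the number of pieces by a polynomial in $n$. ∎

## C A Comparison Inequality for Gaussian Mixtures

Let $\mathcal Q$ be the set of $J$-tuples of positive semidefinite $k\times k$ matrices with $\sum_j\operatorname{Tr}Q_j\le1$.

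**Lemma 4.** *Fix $k,J,C$, and let $|T|\le e^{Cn}$. For $j\le J$ and $V\in T$, let $A_j(V)$ be a matrix with $k$ rows and $\|A_j(V)\|_F\le C$. Suppose that each $A_jA_j^T$ varies by at most $1/n$ over $T$. Given indices $j(i)$, let $Z(V)\in\mathbb R^{n\times k}$ have rows $A_{j(i)}(V)\gamma_i$. For every $V_0\in T$ and every $F$ that is 1-Lipschitz in Frobenius norm,*
$$\mathbb E\min_VF(Z(V))\ge\mathbb EF(Z(V_0))-\max_{Q\in\mathcal Q}\omega(Q)-o(\sqrt n),$$
*where $\omega(Q)=\mathbb E\max_V\sum_j\langle H_j,Q_j^{1/2}A_j(V)\rangle$.*

*Proof.* We may take $F$ smooth. Appending $k$ columns of norm $O(n^{-1/2})$ makes $A_jA_j^T=\Gamma_j$ exactly constant, and changes both sides by $O(1)$.

Fix a small $\eta$ and a large $\alpha$, and put $\theta=\alpha\sqrt n$. Let $a(V)$ list all entries of the $A_j(V)$, and let $\phi(V)=(a(V),a(V)^{\otimes2})$. Let $X$ be standard Gaussian and $Z_0$ a copy of $Z(V_0)$, independent of each other and of everything else. Define
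$$\Phi(t,Q)=\frac1\theta\mathbb E\log\sum_V\exp\theta\Big[-F\big(\sqrt tZ(V)+\sqrt{1-t}Z_0\big)+\sum_j\langle H_j,Q_j^{1/2}A_j(V)\rangle+\eta\langle X,\phi(V)\rangle\Big].$$

Let $V^1,V^2,V^3$ be independent draws from the associated Gibbs measure, and include them in $\mathbb E$. Let $U^l$ be the gradient of $F$ at the argument belonging to $V^l$. Put
$$R_j=A_j(V^1)A_j(V^2)^T,\qquad S_j=\Gamma_j-\tfrac12(R_j+R_j^T)\succeq0 .$$
Gaussian integration by parts gives
$$\partial_t\Phi=\frac\theta2\,\mathbb E\sum_i(U_i^1)^T(\Gamma_{j(i)}-R_{j(i)})U_i^2,\qquad\nabla_{Q_j}\Phi=\frac\theta2\,\mathbb ES_j .\tag{4}$$
Second derivatives of $F$ do not appear, because for each fixed $V$ the law of its argument does not depend on $t$.

*Step 1: $R_j$ is nearly symmetric.* Condition on $V^1$ and on all Gaussian variables except $X$. The Gibbs weight of $V^1$ is log-concave in $X$, so the Brascamp–Lieb inequality applies. Let $b$ be a bounded vector depending on $V^1$, and put $\psi_l=\langle b,\phi(V^l)\rangle$. Under the conditional law, integration by parts gives
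$$\operatorname{Cov}(\langle X,b\rangle,\psi_2)=\theta\eta\big(\mathbb E\psi_2^2-2\mathbb E\psi_2\psi_3+(\mathbb E\psi_2)^2\big).$$
The left side is $O(1)$. Averaging and using Jensen's inequality, we obtain unconditionally
$$2\mathbb E\psi_2\psi_3-\mathbb E\psi_2^2\ge(\mathbb E\psi_2)^2-o(1).\tag{5}$$

Let $e_{12}$ be an entry of $R_j-R_j^T$, and define $e_{ll'}$ likewise for other pairs, so that $e_{ll'}=-e_{l'l}$. Both $\psi_l=e_{1l}$ and $\psi_l=e_{1l}^2$ are admissible in (5). Write $(p,q,r)=(e_{12},e_{23},e_{31})$. The first choice gives
$$\mathbb E(p+q+r)^2=3\mathbb Ee_{12}^2-6\mathbb Ee_{12}e_{13}\le o(1).$$
The second choice, together with Heron's identity, gives
$$\begin{aligned}3(\mathbb Ep^2)^2-o(1)&\le\mathbb E\big[2(p^2q^2+q^2r^2+r^2p^2)-p^4-q^4-r^4\big]\\&=\mathbb E\big[(p+q+r)(q+r-p)(p+r-q)(p+q-r)\big]=o(1).\end{aligned}$$
Thus $\mathbb E\|R_j-R_j^T\|_F=o(1)$, uniformly in $t$ and $Q$.

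Put $B_j=\sum_{i:j(i)=j}U_i^1(U_i^1)^T$. Since $F$ is 1-Lipschitz, $B\in\mathcal Q$. Using $u^TSu'\le\frac12(u^TSu+u'^TSu')$ in (4),
$$\partial_t\Phi\le\frac\theta2\sum_j\mathbb E\operatorname{Tr}(B_jS_j)+o(\sqrt n).\tag{6}$$

*Step 2: decoupling $B_j$ from $S_j$.* Define
$$\Psi(t)=\max_{Q_j\succeq0}\Big[\Phi(t,Q)-\lambda\sqrt n\,\operatorname{dist}\big(Q,\,2\eta I+(1-t)\mathcal Q\big)^2\Big].$$
By (4), $\Phi$ is $O(\alpha\sqrt n)$-Lipschitz. For a large constant $\lambda$, every maximizer $Q$ is therefore within $\eta$ of the displayed set. In particular $Q_j\succeq\eta I$. For small symmetric perturbations $\Delta$, maximality gives
$$\Phi(t,Q+\Delta)\le\Phi(t,Q)+\langle\nabla_Q\Phi,\Delta\rangle+\lambda\sqrt n\|\Delta\|^2.\tag{7}$$

Let $Y_j=H_jA_j(V^1)^T$, and let $E$ be a $k\times k$ matrix of unit norm. Replacing $Q_j^{1/2}$ by $Q_j^{1/2}+sE$ is equivalent in law to replacing $Q_j$ by $(Q_j^{1/2}+sE)^T(Q_j^{1/2}+sE)$. By (7), the random variable
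$$\theta^{-1}\log\mathbb E_{V^1}e^{\theta s\langle E,Y_j\rangle}$$
has mean at most $s\,\mathbb E\langle E,Y_j\rangle+C's^2\sqrt n$. Its variance is $O(1)$ by Gaussian concentration. Markov's inequality under the Gibbs measure then shows that, for each small fixed $s>0$,
$$\mathbb P\big(\langle E,Y_j-\mathbb EY_j\rangle>3C's\sqrt n\big)\to0 .$$
Also $\mathbb E\|Y_j\|_F^2=O(n)$, because $|T|\le e^{Cn}$. Hence $\mathbb E\|Y_j-\mathbb EY_j\|_F=o(\sqrt n)$, uniformly in $t$.

For fixed $V^1$, the matrix $B_j$ does not depend on $H_j$. With $\bar B=\mathbb EB\in\mathcal Q$, integration by parts in $H_j$ gives
$$\theta\,\mathbb E\operatorname{Tr}[(B_j-\bar B_j)S_j]=\mathbb E\operatorname{Tr}\big[(B_j-\bar B_j)Q_j^{-1/2}(Y_j-\mathbb EY_j)\big]=o(\sqrt n).$$
So at a maximizer, (4) and (6) yield $\partial_t\Phi\le\langle\nabla_Q\Phi,\bar B\rangle+o(\sqrt n)$.

*Step 3: conclusion.* Since $\mathcal Q$ is convex, moving from $(t,Q)$ to $(t-h,Q+h\bar B)$ does not increase the penalty. The upper left derivative of the Lipschitz function $\Psi$ is therefore at most $o(\sqrt n)$, and $\Psi(1)\le\Psi(0)+o(\sqrt n)$.

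Jensen's inequality gives $\Psi(1)\ge\Phi(1,2\eta I)\ge-\mathbb E\min_VF(Z(V))$. The bound $|T|\le e^{Cn}$ gives
$$\Psi(0)\le-\mathbb EF(Z_0)+\max_{\mathcal Q}\omega+C''(\sqrt\eta+1/\alpha)\sqrt n,$$
with $C''$ depending only on $k,J,C$. As $\eta$ and $1/\alpha$ were arbitrarily small, the lemma follows. ∎

## D Uniform Convergence Bounds

In each proof it suffices to obtain a fixed multiple of $\epsilon$ and of $\delta$.

### D.1 Finite classes

Let $W_M^{\mathcal A}$ denote the weighted width restricted to weights that vanish off $\mathcal A$.

**Proposition 3.** *In the whitened setting with $R\ge2C$, for every $\epsilon>0$ there is $M$ with the following property. Let $T$ be as in Lemma 3, and let $g(z,o)\in[0,C]$ be 1-Lipschitz in $z$. With probability $1-o(1)$, all $V\in T$ satisfy*
$$\big(\mathbb E[g(Vx,o)^2\mathbf 1_{\mathcal A}]\big)^{1/2}\le\big(P_ng(Vx,o)^2\big)^{1/2}+W_M^{\mathcal A}(T)/\sqrt n+\epsilon .$$
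*The condition $R\ge2C$ can be replaced by $\mathbb P(\mathcal A)\ge1/2$.*

*Proof.* Apply Proposition 2, with a larger $C$, to $\ell=g^2\mathbf 1_{\rm good}$, with a small tolerance $\epsilon_1$. The condition on $\mathcal A$ only ensures that good cells exist.

Fix a piece and an element $V_0$ of it, and put $\tilde L=\mathbb E\ell(\tilde z(V_0))$. The conditional covariances of the surrogates agree up to $1/n$. Hence $\mathbb E[g(Vx,o)^2\mathbf 1_{\mathcal A}]\le\tilde L+(C^2+2)\epsilon_1$ throughout the piece.

Condition on the sample and apply Lemma 4 with
$$A_j(V)=(V-\bar V)\Sigma_j^{1/2},\qquad F(Z)=\Big(\sum_{i\ \rm good}g(\bar Vx_i+Z_i,o_i)^2\Big)^{1/2}.$$
If $\sum_j\operatorname{Tr}Q_j=1$, then $\omega(Q)=\mathbb E\max_VG_\rho(V)$ for the weight $\rho=\sum_jQ_j\mathbf 1_{\Omega_j}/\mathbb P(\Omega_j)$. Its trace is at most $M:=J/\epsilon_1$. The law of large numbers gives $\mathbb EF(Z(V_0))=\sqrt{n\tilde L}+o(\sqrt n)$. Jensen's inequality and Proposition 2 now yield
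$$\mathbb E\min_VP_n\ell(Vx)\ge\Big(\sqrt{\tilde L}-W_M^{\mathcal A}(T)/\sqrt n\Big)_+^2-2\epsilon_1 .$$
By McDiarmid's inequality, the minimum falls $\epsilon_1$ below its mean with probability at most $e^{-2n\epsilon_1^2/C^4}$. Take $\zeta=\epsilon_1^2/C^4$ in Proposition 2, sum over the pieces, and choose $\epsilon_1$ small. ∎

### D.2 Linear predictors: Proof of Theorem 1

*Step 1: sets of unit vectors.* Whiten $(x',\xi)$ and $x''$. This puts us in the whitened setting with $k=1$ and no label. We claim that for any set $S$ of unit vectors, with probability at least $1-2\delta$,
$$\inf_{v\in S}\big(P_n\langle v,x\rangle^2\big)^{1/2}\ge1-W_M(S)/\sqrt n-4\epsilon .\tag{8}$$
We may assume $W(S)\le\sqrt n$, since otherwise the right side is negative.

Let $g(z)=\min(|z|,s)$. By uniform integrability, choose $s,R$ so that $\mathbb P(\mathcal A)\ge1/2$ and $\mathbb E[g(\langle v,x\rangle)^2\mathbf 1_{\mathcal A}]\ge(1-\epsilon)^2$ for all unit $v$. Then choose $\eta$ small in terms of $s,R,\epsilon,\delta$.

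Take the sets $T_l$ of the majorizing measure theorem, and consider the first $\lceil C_0/\eta\rceil$ indices with $2^l\ge n$. Every $v\in S$ has such an index $l$ and a point $\pi\in T_l$ with
$$\|v-\pi\|\le r_l:=\eta\sqrt{n/2^l}\le\eta .$$
Let $S_{l,\pi}$ be the set of vectors assigned to $(l,\pi)$, and put
$$\omega_{l,\pi}=\mathbb E\sup_{v\in S_{l,\pi}}\langle H,(v-\pi)''\rangle\in[0,\sqrt n].$$
Group the nonempty pairs by $l$ and by the value $\omega$ of $\omega_{l,\pi}$ rounded down to a multiple of $\eta\sqrt n$. There are boundedly many groups. Fix one, and let $T$ be its set of points $\pi$. Then $\log|T|=O(n)$ and $r_l\sqrt{\log|T|}\le\eta\sqrt n$.

By Chevet's inequality, Gaussian concentration and a union bound over $T$, with probability $1-o(1)$ all $v$ in the group satisfy
$$\big(P_n\langle(v-\pi)'',x''\rangle^2\big)^{1/2}\le\omega/\sqrt n+4\eta .$$
For the other coordinates use (1) and $|g(z)-g(z')|^2\le s|z-z'|$. This gives
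$$\big(P_n\langle v,x\rangle^2\big)^{1/2}\ge\big(P_ng(\langle\pi,x\rangle)^2\big)^{1/2}-\omega/\sqrt n-4\eta-\sqrt{sC_\delta\eta}.\tag{9}$$

Next let $\rho$ be a weight vanishing off $\mathcal A$. Then $G_\rho(v)=\langle G',v'\rangle+\langle H,v''\rangle$, with $\mathbb E\|G'\|^2\le Rn$. By concentration,
$$\mathbb E\min_{\pi\in T}\sup_{v\in S_{l,\pi}}\langle H,(v-\pi)''\rangle\ge\omega-2\eta\sqrt n .$$
Choosing first the best $\pi$ and then the best $v\in S_{l,\pi}$ shows that
$$W_M(S)\ge W_M^{\mathcal A}(T)+\omega-(2+\sqrt R)\eta\sqrt n.\tag{10}$$
Apply Proposition 3 to each group. Together with (9) and (10), this proves (8).

*Step 2: rescaling.* Return to the original coordinates. Put $\omega=W_M(\Pi_2\mathcal K)/\sqrt n$ and $r_w=y-\langle w,x\rangle$. For $1\le l\le\lceil1/\epsilon\rceil$, define
$$\mathcal K_l=\{w\in\mathcal K:L(w)>0,\ \omega\le l\epsilon\sqrt{L(w)}\},\qquad S_l=\{r_w/\sqrt{L(w)}:w\in\mathcal K_l\}.$$
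Suppose first that $\omega>0$, and let $w_0$ minimize $L$ on a nonempty $\mathcal K_l$. Write
$$r_w=-\langle\Pi_1(w-w^*),x\rangle+\big[\xi-\langle\Pi_2(w_0-w^*),x\rangle\big]-\langle\Pi_2(w-w_0),x\rangle .$$
The variables $\Pi_1x$, $\Pi_2x$ and $\xi$ are orthogonal in $L^2$, so each of the first two terms has norm at most $\sqrt{L(w)}$. They range over spaces of dimension $\operatorname{rank}(\Sigma_1)$ and one. A weight multiplies variances by at most $M$. For the third term, use $1/\sqrt{L(w)}\le l\epsilon/\omega$ and the fact that it vanishes at $w_0$. We obtain
$$W_M(S_l)\le\sqrt{M\operatorname{rank}(\Sigma_1)}+\sqrt M+l\epsilon\sqrt n.\tag{11}$$
If $\omega=0$, the third term is zero and (11) holds with any $w_0$.

Apply (8) to every $S_l$, with failure probability $\epsilon\delta$. The theorem is trivial when $\sqrt{L(w)}\le\omega$. Otherwise the least $l$ with $w\in\mathcal K_l$ satisfies $l\epsilon\le\omega/\sqrt{L(w)}+\epsilon$, and (8) and (11) give the claim. ∎

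### D.3 Multi-index predictors: Proof of Theorem 3

Whiten $x$, so that $\mathcal K$ lies in the Frobenius unit ball. Define
$$g_h(z,y)=\min\{|y-h(z)|,\ (s-\|z\|)_+\}\,\mathbf 1\{|y|\le s\}.$$
This is 1-Lipschitz in $z$, and equals $|y-h(z)|$ when $|y|+2\|z\|\le s$. By uniform integrability, choose $s,R$ so that $\mathbb P(\mathcal A)\ge1/2$ and
$$\big(\mathbb E[g_h(Vx,y)^2\mathbf 1_{\mathcal A}]\big)^{1/2}\ge\sqrt{L(f)}-\epsilon$$
for all admissible $f$.

Round $y$ to a finite label $o$. By the Arzelà–Ascoli theorem, boundedly many 1-Lipschitz functions $g(z,o)\in[0,s]$ approximate every $g_h$ uniformly within $\epsilon$.

Let $T\subset\mathcal K$ be an $\eta$-net, with $|T|\le(3/\eta)^{kd}$. By (1), moving $V$ to the net changes the empirical norm of $g$ by at most $\sqrt{sC_\delta\eta}$. It changes the population norm by at most $\eta$. Choose $\eta$ small and apply Proposition 3 to each $g$. ∎

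The proof gives slightly more. Residuals in $\hat L$ may be clipped at a level $s$ that depends only on $\epsilon$ and $\tau$, and not on $k$ or $\delta$.

### D.4 Deep networks: Proof of Corollary 2

Rescaling by a constant puts labels and predictions in the range of Theorem 3. Fix its clipping level $s$, and work on the event (1). Let $\eta$ be small in terms of $s,\epsilon,\delta$.

We reduce the first layer to $k$ units by Maurey's sampling argument. Let $w_j$ be the rows of $V_1$ and $a_j$ the columns of $V_2$. Draw $k$ indices independently, with probabilities $p_j\propto\|a_j\|^2+\|w_j\|^2$. Form $\tilde V_1,\tilde V_2$ from the sampled rows and columns, each divided by $\sqrt{kp_j}$.

By positive homogeneity, $\tilde V_2\sigma(\tilde V_1x)$ is unbiased for $V_2\sigma(V_1x)$, with variance at most $2\kappa^2\|V_1x\|^2/k$. Likewise $\tilde V_2\tilde V_2^T$ and $\|\tilde V_1\|_F^2$ are unbiased, with variance at most $4\kappa^4/k$. By (1) and Markov's inequality, for a large constant $k$ some draw gives a network $\tilde f$ with
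$$\|\tilde f-f\|_{L^2}\le\eta,\qquad P_n|\tilde f-f|\le\eta,\qquad B(\tilde f)\le B(f)+\eta .$$

Write $\tilde f(x)=h(Vx)$, where $h$ is 1-Lipschitz, $h(0)=0$ and $\|V\|_F=B(\tilde f)$. Shrink $V$ by at most $2\eta$, so that it lies in the Frobenius ball of radius $B=\eta\lfloor B(f)/\eta\rfloor$. The resulting predictor is within $O(\eta)$ of $f$ in $L^2$. Its clipped root training error is at most $\sqrt{\hat L(f)}+O(\sqrt{s\eta})$.

By Cauchy–Schwarz, this ball has weighted width at most
$$B\sup_\rho\big(\mathbb E[\operatorname{Tr}\rho\,\|x\|^2]\big)^{1/2}\le B(f)\sqrt{\psi_M}.$$
Apply the clipped form of Theorem 3 to each of the boundedly many radii $B$. ∎

## E Lower Bounds

### E.1 Attaining the weighted width: Proof of Theorem 2

Take a nearly optimal weight $\rho(x)$. Round it up to a fine grid and renormalize, so that it has boundedly many values and $\rho\le2M$. Replace $\mathcal K$ by a fine net $T\subset\mathcal K$ with $|T|\le e^{Cn}$. We can arrange that
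$$\omega:=W(\Sigma_\rho^{1/2}T)/\sqrt n\ge W_M(\mathcal K)/\sqrt n-\epsilon .$$

Let $u=\pm\sqrt\rho$ with an independent fair sign, and set $y=\lambda u$ and $o=u$. Then $L(w)\ge\lambda^2$, and
$$\hat L(w)=\lambda^2P_n\rho+P_n\ell(\langle w,x\rangle,u),\qquad\ell(z,u)=z^2-2\lambda uz .$$

Choose $R$ large and the tolerance in Proposition 2 small. By uniform integrability, we can do this so that $\sqrt{2M\,\mathbb P(\text{bad})}\le\epsilon$, and so that replacing $\rho$ by $\rho\mathbf 1_{\rm good}$ lowers $\omega$ by at most $\epsilon$. The choice of $R$ does not depend on $\lambda$.

*Truncation.* Let $\ell_s=\min(\ell,s)\mathbf 1_{\rm good}$, which is bounded and Lipschitz. Compare the soft minima of $P_n\ell$ and $P_n\ell_s$, with $\alpha=C$, one sample at a time. On good cells $e^{-\alpha\ell_s}\le e^{-\alpha\ell}+e^{-\alpha s}$. By Jensen's inequality, the total cost of the replacement is at most
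$$\sup_w\alpha^{-1}\mathbb E\log\big(1+e^{\alpha(\ell-s)}\big)+\sup_w\mathbb E[|\ell|\mathbf 1_{\rm bad}].$$
For large $s$ the first term is at most $1$, by uniform integrability. The second is at most $1+2\lambda\epsilon$. Thus
$$\mathbb E\min_TP_n\ell\le\mathbb E\min_TP_n\ell_s+3+2\lambda\epsilon .$$

*Replacement.* Apply Proposition 2 to $\ell_s$, with $\zeta$ small. By Gaussian concentration, some piece has width at least $(\omega-2\epsilon)\sqrt n$ under $\rho\mathbf 1_{\rm good}$. With maxima taken over that piece,
$$\mathbb E\min_TP_n\ell_s\le1+\mathbb E\max_wP_n[\tilde z^2\mathbf 1_{\rm good}]-2\lambda\,\mathbb E\max_wP_n[u\tilde z\mathbf 1_{\rm good}].$$

For the first expectation, apply Lemma 4 with $F$ equal to minus the norm of the good rows. There $\max_{\mathcal Q}\omega(Q)\le\sqrt{Rn}$, and the maximal norm has variance $O(1)$. So this expectation is at most a constant $C_R$ depending only on $R$.

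For the second, condition on the sample. The Gaussian part of the process has covariance $n^{-2}\sum_{i\ \rm good}\rho_i\Sigma_{j(i)}$. Since $\rho$ is constant on cells and the cell counts concentrate, this is $(1+o(1))\,\mathbb E[\rho\mathbf 1_{\rm good}xx^T]/n$ in the semidefinite order, with probability $1-o(1)$. The center contributes a mean of at least $-\epsilon$, because $\mathbb E[ux]=0$. So the second expectation is at least $\omega-4\epsilon$.

Altogether,
$$\mathbb E\min_T\hat L\le\lambda^2-2\lambda(\omega-5\epsilon)+C_R+4 .$$
Use $\sqrt t\le(\lambda^2+t)/(2\lambda)$ and take $\lambda=(C_R+4)/\epsilon$. ∎

### E.2 Dropping the weights: Proof of Corollary 1

Suppose that $\Delta_n\to0$. For every weight $\rho\le M$, with $\|\cdot\|_*$ the nuclear norm,
$$\|\Sigma_\rho^{1/2}-I\|_F^2\le\|\Sigma_\rho-I\|_*\le Mn\Delta_n=o(n).$$
The sets $S_l$ of Appendix D.2 consist of unit vectors, and their $\xi$ coordinate contributes $O(1)$ to any weighted width. Hence $W_M(S_l)\le W_1(S_l)+o(\sqrt n)$. Repeating Step 2 there with $\Sigma_1=0$ and $\omega=W(\mathcal K)/\sqrt n$ proves statement 2.

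Conversely, suppose that $\Delta_n>c$ along a subsequence. For a suitable $A$, the event $E=\{x^TAx>\operatorname{Tr}A\}$ gives a matrix $B=\mathbb E[\mathbf 1_E(xx^T-I)]$ with $\|B\|_*\ge cn/2$. Complementing $E$ changes the sign of $B$. So we may assume that $\operatorname{Tr}(\Pi B)\ge cn/4$, where $\Pi$ projects onto the positive eigenspace of $B$. Regularity then forces $\mathbb P(E)\ge1/M$ for a constant $M$.

Let $\rho=\mathbf 1_E/\mathbb P(E)$, and let $\mathcal K$ be the unit ball of the range of $\Pi$. Then $W(\mathcal K)^2\le\operatorname{Tr}\Pi$, while the Poincaré inequality gives
$$W_M(\mathcal K)^2\ge\operatorname{Tr}(\Pi\Sigma_\rho)-M\ge\operatorname{Tr}\Pi+cn/4-M .$$
So $W_M(\mathcal K)-W(\mathcal K)\ge c'\sqrt n$.

The labels of Theorem 2 make $(x,y)$ regular with a common tail function, and $L\le\lambda^2+1$ on $\mathcal K$. The supremum in that theorem is thus bounded above by a constant. It therefore exceeds $W(\mathcal K)/\sqrt n+c'/2$ with probability bounded away from zero, and statement 2 fails for small $\epsilon$. ∎

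### E.3 Necessity of the dimension bound: Proof of Proposition 1

Let $m=\lceil d/n\rceil$ and $D=md$. Note that $n\log(eD/n)=o(d)$. Draw a $D\times d$ standard Gaussian matrix $X$, and write $X_I$ for the rows in $I$.

Recall that the singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$. By a union bound, for large $n$ we can fix $X$ such that:

- $\|X_I\|_{op}\le\sqrt d+C\sqrt{|I|\log(eD/|I|)}$ for all nonempty $I$;
- the singular values of $X_I$ are at least $\sqrt d/2$ whenever $|I|\le n$;
- if $x$ is a uniformly chosen row, the second moment matrix of $(x,1)$ is within $o(1)$ of the identity in operator norm.

Take this $x$, and let $y=1$.

For a unit vector $v$, at most $2D/s^2$ rows have $|\langle v,x\rangle|>s$. For $s\ge2$, the first property gives
$$\mathbb E\big[\langle v,x\rangle^2\mathbf 1\{|\langle v,x\rangle|>s\}\big]\le C'\big(1/m+s^{-2}\log s\big).$$
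Since $m\to\infty$ and each design has finite support, one function $\tau$ serves for the whole sequence. By the third property the same is true of $(x,y)$.

For $1\le|I|\le n$, let $w_I$ be the minimum-norm solution of $X_Iw=\mathbf 1$, and let $\mathcal K$ consist of these vectors. Every sample is interpolated by one of them. The second property gives $\|w_I\|\le2\sqrt{n/d}$, so $L\to1$ uniformly on $\mathcal K$. Finally $\log|\mathcal K|\le n\log(eD/n)$, and hence
$$W_M(\mathcal K)^2\le C''M\,\frac nd\,n\log(eD/n)=o(n).\qquad∎$$
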